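# Beating 2 for Non-Preemptive Online Dial-a-Ride on the Line, with Randomization or with an Additive Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

In online Dial-a-Ride, a server transports requests that are released over time and tries to finish early. For the closed non-preemptive problem on the line, the best known competitive ratio has been 2 since 2000, the same as in general metric spaces. We go below 2 in two ways.

For unit capacity, we give a randomized algorithm for this problem that is strictly $(2-\delta)$-competitive against an oblivious adversary. Here $\delta>0$ is a very small absolute constant. Randomness is used once, to select one of finitely many deterministic algorithms.

For every finite capacity, open or closed, we give a deterministic algorithm with makespan at most $(3/2+\varepsilon)\mathrm{Opt}+O_\varepsilon(D)$, where $D$ is the length of the part of the line in use. The same ratio, with an additive constant, holds on every fixed finite network. Over directed networks, $3/2$ is best possible, even with randomization and preemption. On a bounded line we prove a lower bound of $5/4$.

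Whether a deterministic non-preemptive algorithm can have strict ratio below 2 on the line remains open.

## 1 Introduction

An elevator learns about its passengers one by one and must commit to movements before it knows who comes next. Online Dial-a-Ride models this situation. Each request has a source, a destination and a release time, and a server of bounded capacity must deliver all requests as early as possible. In the *closed* variant, the server also has to return to its origin. If every source equals its destination, we obtain online TSP.

In general metric spaces, the deterministic competitive ratio of the closed problem is exactly 2 [3, 6, 17]. Bjelde et al. [12] showed that the line is easier for TSP, where the closed ratio is exactly $1.64$. For closed non-preemptive Dial-a-Ride on the line they proved a lower bound of $1.75$, which Birx [10] raised to $1.76$. The upper bound, however, is still the general one (see [7]). This leaves a basic question: is the geometry of the line of any use once requests have to be carried?

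A second question is suggested by the lower bounds in [12]. Their optimal tours cross the relevant interval only a few times, while a real elevator runs for a long time in a fixed shaft. What is the ratio if a loss of a constant number of crossings is tolerated?

### 1.1 Our results

Table 1 summarizes the bounds.

**A strict ratio below 2.** For closed non-preemptive Dial-a-Ride on the line with unit capacity, we give a randomized $(2-\delta)$-competitive algorithm against an oblivious adversary (Theorem 5). To our knowledge, this is the first algorithm of any kind that beats 2 for this problem. We make no attempt to optimize $\delta$. We do not obtain a deterministic algorithm with this guarantee, and we do not cover larger capacities.

**Ratio 3/2 with an additive constant.** A simple deterministic algorithm is $(3/2+\varepsilon)$-competitive, up to an additive constant, on every bounded interval and every finite network (Theorem 7). It works for all finite capacities, and its constant does not depend on the capacity. It returns to the origin and never preempts, yet it competes with the open preemptive optimum.

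**Lower bounds.** The ratio $3/2$ cannot be improved over finite directed networks (Theorem 8). On the line, at least $5/4$ is necessary (Theorem 9). Both bounds allow randomization and preemption.

**The offline problem.** Without release times, the flow lower bound on the line is tight up to a factor $1+\varepsilon$ and an additive $O_\varepsilon(D)$, uniformly in the capacity (Theorem 10).

*Table 1: Bounds for non-preemptive online Dial-a-Ride. In the last two rows, the old bound follows from the waiting strategy of [3].*

| Setting | Lower bound | Old upper bound | New upper bound |
|---|---|---|---|
| line, closed, $c=1$, strict, deterministic | 1.76 [10] | 2 [3] | – |
| line, closed, $c=1$, strict, randomized | 3/2 [15] | 2 [3] | **2 − δ** (Th. 5) |
| bounded line, $c<\infty$, additive constant | **5/4** (Th. 9) | 2 | **3/2 + ε** (Th. 7) |
| worst finite directed network, $c<\infty$, additive constant | **3/2** (Th. 8) | 2 | **3/2 + ε** (Th. 7) |

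### 1.2 Further related work

For open non-preemptive Dial-a-Ride on the line, the strict deterministic ratio is between $2.05$ [11] and $2.457$ [8]. Chen et al. [15] study randomized online TSP on the line, and Baligács et al. [9] study open online TSP on the half-line. Ausiello et al. [5] consider asymmetric distances. Long request sequences have been analyzed under a load restriction [18] and under stochastic assumptions [19]. We make neither assumption.

Several of our tools are borrowed. The rule for starting a tour is that of Smartstart [3]. The Eulerian view of tours is that of Atallah and Kosaraju [4], and the flow bound is standard [14]. Theorem 10 is close to the boxing theorem of Buchsbaum et al. [13], which is pointwise but has an error that grows with the capacity. Our proof uses the shifting technique [20] and a peeling of interval covers in the spirit of [1]. The shrinking set of useful choices in Theorem 8 resembles lower bounds for online set cover [2].

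## 2 Problem definition and notation

A request $(a,b;r)$ must be loaded at $a$ no earlier than time $r$ and unloaded at $b$. We omit $r$ where it plays no role. The *length* of the request is the distance from $a$ to $b$. The server starts at the origin, has speed at most 1, and holds at most $c$ requests. A request with $a=b$ also needs a free place. Unless preemption is allowed, requests are unloaded only at their destinations. A request is *pending* if it is released and not yet delivered.

A *network* is a finite strongly connected digraph with positive arc lengths. Requests are loaded and unloaded at vertices, and $d$ denotes the shortest-path distance.

We write Alg and Opt for the online and the optimal makespan. An algorithm is *$\rho$-competitive* if $\mathbb E[\mathrm{Alg}]\le\rho\,\mathrm{Opt}+A$ on every instance, where $A$ may depend on the space. It is *strictly* $\rho$-competitive if $A=0$. Instances do not depend on the random choices, and running time is not restricted.

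We use two standard facts.

**Fact 1.** A finite set of loaded and empty moves can be arranged into a closed tour if it is connected, touches the origin, and enters every point as often as it leaves it. In particular, requests of total length $V$ inside $[-z,z]$ can be served by a closed tour of length $2V+4z$, ignoring release times.

**Fact 2** (de Werra [16], applied to interval matrices). For every $n$, a finite family of intervals can be split into $n$ subfamilies such that a point covered $f$ times is covered $\lfloor f/n\rfloor$ or $\lceil f/n\rceil$ times by each subfamily.

The proofs are collected in the appendices.

## 3 Algorithm for closed online Dial-a-Ride on the line

In this section the problem is closed and non-preemptive, and $c=1$. Requests $(0,0;0)$ are served at once and ignored. Fix an instance and an optimal schedule $P$, with makespan $T>0$ and position $x(t)$. We may assume that $P$ moves directly between its stops and waits only when empty. We use the following notation.

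- $C(S)$ is the length of a shortest closed tour for a set $S$ of requests, ignoring release times.
- $\Lambda(t)$ is the shortest time in which the online server, from its state at time $t$, can deliver all pending requests and return to the origin.
- $V(z)$ is the total length of all requests inside $[-z,z]$.
- $\mathrm{Opt}(t)\le T$ is the optimum for the requests released by time $t$, and $\ell(t)=\mathrm{Opt}(t)-t$ is the *lead*.

The lead decreases at rate at most 1. When $(a,b)$ is released, the lead is at least $\max\{|a|,|b|\}$.

Our algorithms work in *phases*. A phase begins as soon as the server is empty at the origin and a request is pending. The server first prepares, taking *decisions* at the origin. At some time $t$ with $\Lambda(t)\le t$ it starts an *execution*: it follows a route of length $\Lambda(t)$ and ignores new requests. The phase ends with this execution, or earlier if nothing is pending at a decision.

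Let $E$ be the beginning of the last phase. If an execution ended at $E$, let $\theta$ be the time at which it started. Otherwise let $\theta=E$. In both cases $\theta\le T$, and all requests unserved at $E$ are released at time $\theta$ or later. Put
$$g=2\theta-E\ge0,\qquad \omega=\theta-|x(\theta)|\ge 0 .$$

**Lemma 1.** *The requests unserved at time $E$ have a closed tour of length at most $T-\omega$. Moreover,*
$$E+T-\omega=2T-g-\bigl(T-\theta-|x(\theta)|\bigr)\le 2T-g .$$

Thus, waiting at the origin until $\Lambda(t)\le t$ gives ratio 2. To do better, we want $\Lambda(T)$ to be noticeably smaller than $T$. One way is to wait at a better place.

**Lemma 2.** *Suppose that $P$ moves from $p$ to $p'$ during some time interval, and that the online server is at $p'$. Suppose also that either the server is empty and has already served every request that $P$ handles in this interval, or it carries the request that $P$ loads at $p$ and holds throughout the interval. Then the server can finish all requests, ignoring release times, within $T-|p'-p|+|p|$.*

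This motivates the following notion. The *margin* of a request $(a,b)$ is $m=|b-a|-|a|$. Fix a small $\kappa>0$. If $m>0$, the *post* of the request at time $t$ is the point between $a$ and $b$ at distance $|a|+\min\{m,\kappa t\}$ from $a$. By Lemma 2, a server that has carried the request to its post, or returns there after delivering it, saves $\min\{m,\kappa t\}$ whatever $P$ does.

If no such request is within reach, the server can clear a neighborhood of the origin and wait slightly to one side. The difficulty is to choose the side. For the requests $(-1,1)$ and $(1,-1)$, both initial directions are optimal, and a late request can make either one wrong. We will show that whenever the rule below picks a wrong side, there was an earlier opportunity to fetch a request of large margin.

Let $0<\varepsilon\le1/100$, $K=4000/\varepsilon$, $\lambda=\varepsilon/4=1000/K$ and $0<\kappa\le K^{-3}$.

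---

**Algorithm 1: Post($\kappa$).** At a decision at time $t$, let $U=\mathrm{Opt}(t)$. A pending request $(a,b)$ of margin $m$ is *eligible* if
$$\bigl(ab\le0\ \text{ or }\ |a|\le300\kappa U\bigr),\qquad m\ge\max\{10\kappa U,\ K\kappa|a|\},\qquad 2|a|+\kappa U\le\ell(t).$$

1. *Fetch.* If $\ell(t)\ge U/K$ and some request is eligible, take one of largest margin. At full speed, load it and carry it to its post. Stand by there.
2. *Clean.* If $\ell(t)\ge U/K$ and no request is eligible, serve all pending requests inside $[-300\kappa U,300\kappa U]$ by a closed tour of length at most $U/(2K)$, if one exists. In any case, decide again at time $t+U/(2K)$.
3. *Leave.* If $\ell(t)<U/K$ and some request fetched in this phase has margin at least $2\kappa U$, stand by at its post. If $\ell(t)<U/K$ and there is no such request, stand by at the *plain post*. At time $t'$, this is the point at distance $30\kappa t'$ from the origin on the side chosen below.

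*Choice of side.* Let $L$ and $R$ be the distances by which the pending requests extend to the left and to the right of the origin. If $\min\{L,R\}<\lambda U$, choose the side of the larger extent. Otherwise, call a pending request *wide* if $ab<0$, $|a|\ge\lambda U/4$ and $|b|\ge2K\kappa U$. Choose the side of the source of an earliest released wide request, or either side if there is none.

*Standing by.* Move to the post at full speed and then stay on it, unloading a request whose destination is reached. Start the execution at the first time $t'$ with $\Lambda(t')\le(1-\kappa)t'$. If at an earlier time $t'$ the server can deliver its load, if any, and reach the origin by $(1-2/K)\mathrm{Opt}(t')$, it *returns* in this way and decides again.

---

Call $\kappa$ *critical* for the instance if some request has $ab<0$, $|a|>10T/K$ and $10\kappa T\le|b|\le2K\kappa T$.

**Lemma 3.** *Post($\kappa$) always finishes by $(2+1400\kappa)T$. It finishes by $(2-\kappa/5)T$ if $\kappa$ is not critical, $V(\varepsilon T)<T/10$ and $V(300\kappa T)<T/(20K)$.*

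The last two conditions fail only if there is much work close to the origin. In that case $P$ crosses the same points many times, and we can eliminate some of these crossings by serving an evenly spread part of the requests. For $0<h\le1$, let $\gamma=h^2/1000$. Choose $\eta>0$ with $1/\eta\in\mathbb N$ and $14\eta\le10^{-6}\gamma/2$, and then $\rho>0$ sufficiently small.

---

**Algorithm 2: Drain($h$).** Call a time $t$ *busy* if the requests released by $t$ that lie inside $[-2\rho t,2\rho t]$ have total length at least $ht/2$. At a decision at time $t$, proceed as follows.

1. If $\Lambda(t)\le(1-\gamma)t$, or if $t$ is not busy and $\Lambda(t)\le t$, start the execution.
2. Otherwise, perform a *round*. Let $U=\max\{t,\mathrm{Opt}(t)\}$. For each direction, split the pending requests of positive length inside $[-\eta U,\eta U]$ into $1/\eta$ parts by Fact 2. Serve one part per direction by a shortest closed tour. Decide again afterwards, but not before time $t+\eta U$.

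---

**Lemma 4.** *For every $h$ there is $\rho=\rho(h)>0$ such that Drain($h$) always finishes by $(2+10^{-6}\gamma/2)T$, and by $(2-\gamma/2)T$ if $V(\rho T)\ge hT$.*

Only a bounded number of well-separated values of $\kappa$ can be critical. We therefore mix many copies of Post with two copies of Drain.

**Theorem 5.** *There is an absolute constant $\delta>0$ such that a random choice among finitely many deterministic algorithms is strictly $(2-\delta)$-competitive for closed non-preemptive online Dial-a-Ride on the line with capacity 1.*

## 4 Algorithm with an additive constant

Now let $c<\infty$ be arbitrary, and let the space be the line or a network $G$ with $|G|$ vertices. On the line, $\Delta=D$ is the length of the smallest interval containing the origin and all requests. In a network, $\Delta$ is the diameter.

We describe a set $S$ of requests by its *load* $f$. On the line, $f_+(x)$ and $f_-(x)$ count the requests that cross $x$ to the right and to the left, and
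$$N(f)=\frac2c\int\max\{f_+(x),f_-(x)\}\,dx .$$
In a network, $f_{ab}$ counts the requests from $a$ to $b$, and
$$N(f)=\frac1c\max_\varphi\sum_{a,b}f_{ab}\bigl(d(a,b)+\varphi(a)-\varphi(b)\bigr),$$
where $\varphi$ ranges over the functions with $\varphi(v)-\varphi(u)\le d(u,v)$ for all vertices $u,v$. In both cases $N$ is monotone, subadditive and positively homogeneous. We write $N(S)$ for $N(f)$.

**Lemma 6.** *Every route that serves $S$, open or closed and with or without preemption, has length at least $N(S)-\Delta$.*

In Section 6 we show that this bound is nearly attained. Since $N$ is homogeneous, serving a $1/n$ fraction of everything then takes only about $\mathrm{Opt}/n$ time. The following algorithm does exactly this.

---

**Algorithm 3: Slice($n$).** Work in rounds, and wait at the origin when nothing is pending. At the start of a round, the requests not yet assigned to a batch form a new batch. If its load is $f$, split it into $n$ parts of load at most $f/n+1$. Use Fact 2 on the line, and split each pair $(a,b)$ evenly in a network. During the round, serve one part of every unfinished batch by a single closed tour from Theorem 10.

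---

Every request is finished within about Opt time of its release. The work left at time Opt is therefore concentrated on late requests, and these are cheap because the optimum serves them in little time.

**Theorem 7.** *For every $\varepsilon>0$ and every finite capacity, Slice($n$) with $n=O(1/\varepsilon)$ serves all requests without preemption and is back at the origin by time $(3/2+\varepsilon)\mathrm{Opt}+A$. Here Opt may be the open preemptive optimum. On the line $A=O_\varepsilon(D)$, and in a network $A=O_\varepsilon(|G|^2\Delta)$, independently of $c$.*

## 5 Lower bounds with an additive constant

**Theorem 8.** *For every $\varepsilon>0$ there is a directed network on which no randomized algorithm is $(3/2-\varepsilon)$-competitive. This holds for every finite capacity and every additive constant, in the open and the closed variant, with or without preemption.*

We build a network in which carrying is almost free, but the server must pay to move back. Each backward arc has a color, and the optimum uses a single color. The adversary repeatedly discards most of the remaining colors. Arcs of a discarded color help only with the requests released before it was discarded, so on average they are worth half as much.

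On the line, the server can be misled about which empty moves will later be needed.

**Theorem 9.** *On the interval $[0,2]$, no randomized algorithm is $\rho$-competitive for any $\rho<5/4$. This holds for every finite capacity and additive constant, and in all variants named in Theorem 8.*

We do not know the exact ratio on a bounded line or on undirected networks.

## 6 The offline problem

Non-preemptive Dial-a-Ride on the line is NP-hard for every capacity $c\ge2$, even without release times [12]. Nevertheless, long tours are almost determined by their load.

**Theorem 10.** *For every $\varepsilon>0$ and every finite capacity, every set $S$ of requests without release times has a closed non-preemptive tour of length at most $(1+\varepsilon)N(S)+A$. On the line $A=O_\varepsilon(D)$, and in a network $A=O(|G|^2\Delta)$, independently of $c$.*

On the line, we group almost identical requests into full loads. Requests of each scale that are left over then fill the places left free by larger scales.

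## A Proofs of Section 3

**Proof of Lemma 1.** Move to $x(\theta)$ and follow $P$ from time $\theta$ on. This takes time $T-\omega$. The identity is a substitution, and $T-\theta\ge|x(\theta)|$ because $P$ is closed. ∎

**Proof of Lemma 2.** Follow $P$ from the end of the interval to time $T$. Then follow $P$ from time 0 to the beginning of the interval, and move from $p$ to the origin. ∎

### A.1 Proof of Lemma 3

**Timing.** The following observations are immediate from the algorithm.

- Every decision except the first of a phase has $\ell\ge U/(2K)$. In particular, it is taken before time $T$.
- A decision that follows a return is a fetch or a cleaning.
- A fetch reaches its post by time $U\le T$.
- A post chosen in Step 3 is within $601\kappa\max\{U,t'\}$ of the origin at time $t'$. Hence it is reached by time $U$, unless it was chosen at the first decision of the phase.

We consider the last phase from now on. If it ends without an execution, then $\mathrm{Alg}\le T$. Otherwise, let $t^*$ be the start of its execution, so that $\mathrm{Alg}\le(2-\kappa)t^*$. Put $\hat t=\max\{E,T\}$. Note that $g\ge\kappa\theta$.

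**The general bound.** At every time $t\in[\hat t,t^*]$ the server is standing by. If it is on the post of a fetched request, then $\Lambda(t)\le T$ by Lemma 2. Otherwise it is empty, and $\Lambda(t)\le T+601\kappa t$. Hence $t^*\le\max\{E,(1+700\kappa)T\}$. If $t^*=E$, Lemma 1 gives $\mathrm{Alg}\le2T-\kappa\theta$. Otherwise $\mathrm{Alg}\le(2+1400\kappa)T$.

Now assume the three additional hypotheses. If $t^*\le T$, we are done. If $t^*=E>T$, then $\theta\ge T/2$ and we are done as well. So assume $t^*>\hat t$, which implies
$$\Lambda(\hat t)>(1-\kappa)T.\tag{1}$$

A fetched request of margin $m<2\kappa T$ has $|a|<2T/K$. The entire trip from the origin via $a$ and $b$ back to the origin then has length at most $4|a|+2m\le9T/K$. Cleanings and returns of an empty server are shorter. This gives the following property.

**(R)** Let $s\ge E$ and $\ell(s)\ge11T/K$. Unless the server is then fetching, carrying or returning from the delivery of a request of margin at least $2\kappa T$, it decides to fetch or to clean at some time in $[s,s+9T/K]$.

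Let $s_0$ be the time of the last decision, and let $U_0=\mathrm{Opt}(s_0)$.

**Claim 1.** *We have $U_0\ge T/2$, the last decision selects a plain post, and no request of margin at least $2\kappa T$ is fetched in the last phase.*

*Proof.* Suppose that the final post belongs to a request of margin at least $\kappa T$. Then $\hat t=T$, the server is on that post at time $T$, and Lemma 2 contradicts (1). So this is not the case.

By (R), the lead stays below $11T/K$ after $s_0$. All requests released after $s_0$ therefore lie inside $[-\varepsilon T,\varepsilon T]$. Fact 1 gives
$$\Lambda(\hat t)\le 9T/K+U_0+T/5+4\varepsilon T,$$
and (1) yields $U_0\ge T/2$. A request whose post is selected at $s_0$, in Step 1 or Step 3, would have margin at least $2\kappa U_0\ge\kappa T$. So the post is plain, and the last assertion follows from the rule in Step 3. ∎

Let $B$ be the set of requests unserved at time $s_0$, including unreleased ones, and let $W=T-C(B)$. By Lemma 1 and (1),
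$$\omega\le W<31\kappa T.$$
By Fact 1, some request of $B$ leaves $[-\varepsilon T,\varepsilon T]$, and it is pending at $s_0$. By symmetry, assume that the server chooses the right side, and let $L,R$ be the extents at $s_0$. Then $R\ge\lambda U_0\ge500T/K$. If $L<\lambda U_0$, then even $R\ge\varepsilon T$.

Put $y=30\kappa T$. Let $t_2$ be the first time at which $P$ reaches $y$, and let $t_1$ be the last time before $t_2$ at which $P$ is at the origin.

**Case I: $t_2\le\theta$.** Then $P$ handles no request of $B$ between $t_1$ and $t_2$. If $s_0>E$, the server is at $y$ at time $T$, and Lemma 2 contradicts (1).

So $s_0=E$. Then $E>(1-1/K)U_0$, and hence $\theta\ge T/5$. We have $x(\theta)>0$, since otherwise $\omega\ge2y>W$. Thus $x(\theta)=\theta-\omega\ge T/6$. From any point $p\in[0,x(\theta)]$, the server can finish within $T-\omega-p$ by moving to $x(\theta)$ and following $P$.

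Consequently, the execution starts once the server is on its post at a time that is at least $T$. As $t^*>T$, the server moves at full speed throughout $[E,t^*]$ and is at $p=t^*-E$ at time $t^*$. By Lemma 1,
$$\mathrm{Alg}\le E+T-\omega\le2T-\kappa\theta\le(2-\kappa/5)T.$$

**Case II: $t_2>\theta$.** We derive a contradiction. Since $W$ is small, $P$ wastes little time, and this forces the lead to be large at certain moments.

**Claim 2.** *Suppose that a request with an endpoint $R'>y$ is released by time $t$.*

1. *If $t=t_2$, then $\ell(t)\ge2R'-3y-W$.*
2. *If $t\le t_2$ and at time $t$ the schedule $P$ loads a request $(-\alpha,\beta)\in B$ with $\alpha\ge0$ and $\beta\ge y$, then $\ell(t)\ge\alpha+2R'-2y-W$.*

*Proof.* Take an optimal schedule for the requests released by $t$, and replace each position $p$ by $\min\{p,y\}$. The resulting closed tour $Q$ has length at most $\mathrm{Opt}(t)-2(R'-y)$. It still serves every request that $P$ has completed by time $t$.

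In (1), suppose first that $P$ arrives at $y$ without a request of $B$ that goes beyond $y$. Following $Q$, moving to $y$ and following $P$ from time $t$ gives
$$T-W=C(B)\le|Q|+y+T-t.\tag{2}$$

In the remaining situations, $P$ holds a request $(a,b)\in B$ with $b\ge y$. Write $Q$ as $Q_1Q_2Q_3$, where $Q_2$ carries this request from $a$ to $y$. For (1), move to $y$ and follow $Q_3$, $Q_1$, $Q_2$, and then $P$ from time $t$. This again gives (2). For (2), do the same but omit $Q_2$, which saves $\alpha+y$. Both statements follow by inserting the bound on $|Q|$. ∎

*Step (a): there is a decision with a large lead after $t_2$.* We have $x(\theta)<y$. If $x(\theta)\ge0$, then $E\le2\theta\le2(y+W)$. If $x(\theta)<0$, then $t_2\ge2\theta-\omega\ge E-W$. In both cases $E\le t_2+122\kappa T$.

Let $r$ be the release time of a request of $B$ with endpoint $R$. The lead is at least $R$ at time $\max\{r,t_2\}$: this is immediate if $r\ge t_2$, and it follows from Claim 2(1) otherwise. Hence the lead is at least $R-122\kappa T$ at time $\max\{r,t_2,E\}$. By (R), the server decides to fetch or to clean at a time $s'\ge t_2$ with
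$$\ell(s')\ge R-10T/K.\tag{3}$$

In particular $s_0>s'$, so the server is at $y$ at time $T$. The decision before $s_0$ is a cleaning, at a time $s_1\ge s'$. Its value $U_1=\mathrm{Opt}(s_1)$ satisfies $U_1\ge s_1\ge s_0-T/(2K)\ge T/3$. The cleaning tour exists, because by Fact 1 its length is at most $T/(10K)+1200\kappa U_1\le U_1/(2K)$. Therefore, no request of $B$ that is released by $t_2$ lies inside $[-100\kappa T,100\kappa T]$.

*Step (b): $P$ carries a request across the origin.* Consider a request of $B$ that $P$ handles strictly between $t_1$ and $t_2$. Suppose that its source is in $[-100\kappa T,y]$. By Step (a) and the choice of $t_1$, its destination exceeds $100\kappa T$. Its margin is then at least $40\kappa T$, so it is eligible at $s_1$. This is impossible, since the server cleaned at $s_1$.

The only remaining candidate is a request $\sigma=(-\alpha,\beta)$ with $\alpha>100\kappa T$ that is on board at time $t_1$. If there is none, or if $\beta<10\kappa T$, then Lemma 2 gives $\Lambda(T)\le T-y+20\kappa T$, contradicting (1). So $\sigma$ exists and $\beta\ge10\kappa T$.

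*Step (c): $\sigma$ is wide.* Since $\kappa$ is not critical, $\alpha\le10T/K$ or $\beta>2K\kappa T$. In both cases $\beta\ge K\kappa\alpha$. Thus $\sigma$ meets the first two conditions for eligibility at $s'$. If it met the third, a request of margin at least $\beta$ would be fetched, contrary to Claim 1. By (3), we get $2\alpha>R-11T/K$.

If $L<\lambda U_0$, this contradicts $\alpha\le L<\lambda T$ and $R\ge\varepsilon T=4\lambda T$. So $L\ge\lambda U_0$. Moreover $\alpha\ge\lambda U_0/4\ge125T/K$, and hence $\beta>2K\kappa T$. This shows that $\sigma$ is wide at time $s_0$.

Since the server chose the right side, there is a wide request $\sigma'=(\alpha',-\beta')\in B$ that is released no later than $\sigma$. It has $\alpha'\ge125T/K$ and $\beta'\ge K\kappa T$.

*Step (d): $\sigma'$ could have been fetched.* The request $\sigma'$ meets the first two conditions for eligibility whenever it is pending. To contradict Claim 1, it suffices to find a decision after its release with lead at least $2\alpha'+\kappa T$. Let $t\ge\theta$ be the time at which $P$ loads $\sigma$. Both $\sigma$ and $\sigma'$ are released by then.

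If $t\ge E$, then Claim 2(2) gives $\ell(t)\ge2\alpha'+\alpha-91\kappa T$. As $\alpha\ge125T/K$, property (R) provides the decision.

If $t<E$, let $-L'$ be the leftmost endpoint among the requests of $B$ that $P$ loads by time $t$, so that $L'\ge\alpha>y$. During $[\theta,t]$, replace each position $p$ of $P$ by $\max\{p,-L'\}$, and replace the part before $\theta$ by a direct move. This gives $C(B)\le L'+T-\theta$, that is, $L'\ge\theta-W$.

Now consider a closed tour that visits $-L'$ and serves $\sigma$ and $\sigma'$. It covers $[-L',\alpha']$ twice. If it serves $\sigma$ first, it covers $[-\min\{\alpha,\beta'\},0]$ four times. Otherwise, it covers $[0,\min\{\alpha',\beta\}]$ four times. Therefore
$$\mathrm{Opt}(E)\ge2L'+2\alpha'+2K\kappa T\ge E+2\alpha'+\kappa T,$$
where we used $E\le2\theta$. So the decision at time $E$ has the required lead. This contradiction completes the proof. ∎

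### A.2 Proof of Lemma 4

A round that starts before time $T$ serves requests of total length at most $\eta T+4\eta U$. By Fact 1, it lasts at most $14\eta T$. Call the instance *heavy* if $V(\rho T)\ge hT$. In a heavy instance, every time in $[T/2,2T]$ at which all requests have been released is busy.

If the last phase ends without an execution, then $\mathrm{Alg}\le(1+14\eta)T$. If its execution starts before $T$, then $\mathrm{Alg}\le2T$, and $\mathrm{Alg}\le(2-\gamma)T$ on heavy instances. Otherwise, let $T'$ be its first decision at or after $T$. Then $T'=E\le2T$ if $E\ge T$, and $T'\le(1+14\eta)T$ if $E<T$.

If $T'$ is not busy, then the instance is not heavy and the execution starts at $T'$. With Lemma 1, we get $\mathrm{Alg}\le(2+14\eta)T$.

Now let $T'$ be busy, and let $B$ be the set of requests unserved at $T'$. We claim that
$$C(B)\le(1-\gamma)T.\tag{4}$$
By Lemma 1, we may assume $\omega<hT/20$. Let $Z=[-4\rho T,4\rho T]$. Since $T'$ is busy, $P$ travels at least $hT/2$ inside $Z$.

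As $|x(\theta)|=\theta-\omega$, the schedule $P$ spends at most $\omega+4\rho T$ time in $Z$ during each of $[0,\theta]$ and $[\theta,2\theta]$. For small $\rho$, this is at most $hT/8$ in total. Put $\tau=T-hT/8$. It follows that $E<\tau$ and that $P$ travels at least $hT/4$ inside $Z$ before time $\tau$. The online server performs $n\ge h/(120\eta)$ complete rounds during $[\tau,T]$. Put $q=1-(1-\eta)^n$, so that $q\ge h/240$.

Fix a point $x\in Z$ that is not a stop of $P$, and fix a direction. Let $k$ be the number of times $P$ crosses $x$ in this direction, and let $k_1$ of these crossings happen before $\tau$. Let $F_1$ and $F_2$ count the requests that cross $x$ in this direction and are released by $\tau$ and after $\tau$, respectively. Then $F_1+F_2\le k$ and $F_2\le k-k_1$.

In each of the $n$ rounds, a request that crosses $x$ but is too long to take part has length at least $\eta T/2$. There are at most $2/\eta$ such requests. Hence, if $f$ pending requests cross $x$ in our direction at the start of a round, at most $(1-\eta)f+3$ of them remain afterwards. The number of requests of $B$ that cross $x$ in this direction is therefore at most
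$$(1-q)F_1+F_2+3/\eta\le k-qk_1+3/\eta .$$

Regard $P$ as a tour for $B$, in which all other moves are empty. Suppose that $P$ crosses $x$ a total of $j(x)$ times before $\tau$. Then $k_1\ge(j(x)-1)/2$ for both directions, so there are at least $q(j(x)-1)/2-3/\eta$ empty crossings of $x$ in each direction. Inside $Z$, delete as many pairs of opposite empty crossings as possible. Then add one empty round trip through $Z$ to restore connectivity. By Fact 1,
$$C(B)\le T-q\int_Zj(x)\,dx+|Z|(6/\eta+3)\le T-\frac{h^2T}{960}+8\rho T(6/\eta+3).$$
This proves (4) for small $\rho$.

By (4), the execution starts at $T'$. If $E<T$, then $\mathrm{Alg}\le(2+14\eta-\gamma)T\le(2-\gamma/2)T$. If $E\ge T$, then $\theta\ge T/2$, and Lemma 1 gives
$$\mathrm{Alg}\le2T-g-(T-\theta-|x(\theta)|)\le2T.$$

It remains to improve this last bound for heavy instances. If $\theta=E$ or $\theta$ is busy, then $g\ge\gamma\theta\ge\gamma T/2$. Otherwise, requests of total length at least $hT/2$ inside $[-\rho T,\rho T]$ are released after $\theta$. Then $T-\theta-|x(\theta)|\ge hT/2-\rho T\ge\gamma T/2$. ∎

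### A.3 Proof of Theorem 5

Choose the constants in the following order:
$$h_1=\tfrac1{10},\qquad \varepsilon=\min\{\rho(h_1),\tfrac1{100}\},\qquad K=4000/\varepsilon,\qquad h_2=\tfrac1{20K},$$
$$\kappa_1=\min\{K^{-3},\rho(h_2)/300\},\qquad \kappa_{j+1}=\kappa_j/K,\qquad J=\lceil2000K\rceil .$$
Give Post($\kappa_j$) weight $1/\kappa_j$ for $j=1,\dots,J$. For $i=1,2$, give Drain($h_i$) weight $4000J/\gamma_i$, where $\gamma_i=h_i^2/1000$. Select an algorithm with probability proportional to its weight.

Define the *gain* of an algorithm as $2-\mathrm{Alg}/T$. The total weighted gain of the copies of Post is always at least $-1400J$. The weighted gain of each copy of Drain is always at least $-J/500$.

If $V(\rho(h_i)T)\ge h_iT$ for some $i$, then Drain($h_i$) has weighted gain at least $2000J$. The total is then at least $500J$.

Otherwise, both volume conditions of Lemma 3 hold for every $\kappa_j$. At most $K/10$ requests have $ab<0$ and $|a|>10T/K$. Each makes at most one $\kappa_j$ critical, because the intervals $[10\kappa_j,2K\kappa_j]$ are disjoint. The total weighted gain is therefore at least
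$$\frac{J-K/10}{5}-1400\cdot\frac K{10}-\frac J{250}\ge\frac J{10}.$$

In both cases the expected gain is at least $\delta:=J/(10w)$, where $w$ is the sum of the weights. ∎

## B Proofs of Section 4

**Proof of Lemma 6.** On the line, the route crosses $x$ at least $f_\pm(x)/c$ times in the respective direction, and the two numbers of crossings differ by at most one. Integrating $2\max\{f_+,f_-\}/c-1$ over the interval in use proves the claim.

In a network, fix $\varphi$ and give each arc $(u,v)$ the reduced length $\mathrm{length}(u,v)+\varphi(u)-\varphi(v)\ge0$. A request $(a,b)$ travels reduced length at least $d(a,b)+\varphi(a)-\varphi(b)$. The route carries at most $c$ requests at a time, and its reduced length exceeds its length by at most $\Delta$. ∎

**Proof of Theorem 7.** Write $T=\mathrm{Opt}$, and apply Theorem 10 with $\varepsilon=1/n$. Below, $O(1)$ hides terms of order $O_n(D)$ on the line and $O_n(|G|^2\Delta)$ in a network.

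At most $n$ batches are unfinished at any time. If their union, including the parts already served, is $S$, then the round serves a load of at most $f(S)/n+n$. It therefore lasts at most $(1+1/n)N(S)/n+O(1)$. By Lemma 6, every round lasts at most
$$\tau=(1+1/n)T/n+O(1).$$

Number the rounds so that the last nonempty batch is formed at the start of round 0, at time $t_0$. The algorithm is done after round $n-1$. For $0\le j<n$, round $j$ involves only batches formed in round $j-n+1$ or later. The server does not idle while a batch is unfinished, and a request joins a batch within time $\tau$ of its release. Hence all requests in these batches are released at time $t_0-(n-j)\tau$ or later. The optimum serves them after that time, so Lemma 6 bounds their value of $N$ by $T-t_0+(n-j)\tau+\Delta$. Summing over $j$ gives
$$\mathrm{Alg}\le t_0+\Bigl(1+\frac1n\Bigr)\Bigl(T-t_0+\frac{n+1}2\tau\Bigr)+O(1)\le\Bigl(1+\frac1n\Bigr)T+\frac12\Bigl(1+\frac1n\Bigr)^3T+O(1).$$
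The coefficient of $T$ is $3/2+O(1/n)$. ∎

## C Proofs of Section 5

**Proof of Theorem 8.** *The network.* Fix a large $n$ and a set $I$ of $n^{n-1}$ colors. A *task* is a pair $(A,\chi)$ with $\emptyset\ne A\subseteq I$ and $\chi:A\to\{1,\dots,n\}$. Let $\Omega$ be the set of tasks, and let $\Gamma_{ij}$ consist of the tasks with $i\in A$ and $\chi(i)=j$.

For a large integer $L$ and a small $\eta>0$, the vertex set is $\{0,\dots,L\}^\Omega$, with origin 0. There are two kinds of arcs.

- A *forward arc* in direction $u\in\Omega$ raises coordinate $u$ by one and has length $\eta$.
- A *backward arc* of type $(i,j)$ lowers every positive coordinate in $\Gamma_{ij}$ by one and has length 1. Its color is $i$.

This digraph is strongly connected.

*The requests.* Let $R$ be a large integer. To release a task $u$ means to release $cR$ requests along each forward arc in direction $u$. These are $cM$ requests, where $M=RL(L+1)^{|\Omega|-1}$.

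The released requests of all tasks in one set $\Gamma=\Gamma_{ij}$ can be served cheaply. Consider each integer vector $q$ with entries in $\{-1,\dots,L\}$ on $\Gamma$ and in $\{0,\dots,L\}$ elsewhere. Starting from $q$, raise the coordinates in $\Gamma$ by one in a fixed order, and truncate all entries to $[0,L]$. Close this walk by one backward arc and at most $|\Omega|$ forward arcs. Every forward arc with direction in $\Gamma$ lies on one of these cycles. Running each cycle $R$ times and returning to the origin takes at most
$$H=R(L+2)^{|\Omega|}(1+2|\Omega|\eta)+H_0,$$
where $H_0$ does not depend on $R$. For suitable $L$ and $\eta$, the limit of $M/H$ as $R\to\infty$ is as close to 1 as we wish.

Let $A_0=I$. For $s\le n-2$, let $A_{s+1}$ be a uniformly random subset of $A_s$ of size $|A_s|/n$. For $s=0,\dots,n-1$, release at time $sH$ all tasks $(A_s,\chi)$ for which $\chi$ takes values in $\{s+1,\dots,n\}$.

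Let $A_{n-1}=\{i^*\}$. Serving $\Gamma_{i^*j}$ during $[(j-1)H,jH]$, for $j=1,\dots,n$, respects the release times and serves everything. Hence $\mathrm{Opt}\le nH$.

*The online cost.* Fix a deterministic algorithm, and let $w_{ij}$ be the number of backward arcs of type $(i,j)$ that it traverses before finishing. For a released task $u$, it must traverse at least $M$ forward arcs in direction $u$, even with preemption. So it traverses at least $M-L$ backward arcs that lower coordinate $u$. Choosing $\chi$ to minimize gives
$$\sum_{i\in A_s}\min_{j>s}w_{ij}\ge M-L\qquad(s=0,\dots,n-1).\tag{5}$$

Let $t(i)$ be the largest $s$ with $i\in A_s$. The sequence $\mu_s=\min_{j>s}w_{ij}$ is nondecreasing, and $\mu_s\le w_{i,s+1}$. Therefore
$$\sum_{s\le t(i)}\mu_s\le\frac{t(i)+1}n\sum_{s<n}\mu_s\le\frac{t(i)+1}n\sum_jw_{ij}.$$
Give each traversal of a backward arc of color $i$ the value $(t(i)+1)/n\le1$. Summing (5) over $s$ shows that the total value is at least $n(M-L)$.

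For $0\le s<n$, at most $H+1$ backward arcs are entered during $[sH,(s+1)H)$. Such a traversal has value at most $(s+1)/n$, unless $s\le n-2$ and its color lies in $A_{s+1}$. The algorithm knows only $A_0,\dots,A_s$ at that time, so the exception has probability at most $1/n$. The expected value collected before time $nH$ is thus at most $(H+1)(n+1)/2+(H+1)$. The remaining value costs at least as much time after $nH$. Since also $\mathrm{Alg}\ge(n-1)H$,
$$\mathbb E[\mathrm{Alg}]\ge(n-1)H+n(M-L)-(H+1)(n+3)/2 .$$

Averaging extends this bound to randomized algorithms. Now keep the network fixed and let $R\to\infty$. The additive constant becomes negligible, and $\mathbb E[\mathrm{Alg}]/(nH)$ is at least $\frac12-\frac5{2n}+\lim M/H$ in the limit. This exceeds $3/2-\varepsilon$ for suitable $n$, $L$ and $\eta$. ∎

**Proof of Theorem 9.** At time 0, release $cR$ copies each of $(0,1)$ and $(1,2)$. At time $2R$, choose $e\in\{1,2\}$ uniformly at random and release $cR$ copies of $(e,e-1)$. The optimum serves the other unit segment first and then shuttles on $[e-1,e]$, fully loaded in both directions. So $\mathrm{Opt}\le4R+O(1)$.

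An online server travels at least $2R-1$ on $[e-1,e]$ after time $2R$, and at least $2R-1$ on the other segment in total. Its movement before time $2R$ does not depend on $e$. In expectation, at least $R$ of that time is therefore not spent moving on the other segment. Hence $\mathbb E[\mathrm{Alg}]\ge5R-2$, and we let $R\to\infty$. ∎

## D Proofs of Section 6

**Proof of Theorem 10.** *Networks.* Group the requests of each pair $(a,b)$ into loads of size $c$. The at most $|G|^2$ incomplete loads are served by separate trips of length at most $3\Delta$. Balance the full loads by an integral minimum-cost flow of empty moves. By linear programming duality, the loaded and empty moves have total length at most $N(S)$. Add a closed walk through all vertices and apply Fact 1.

*The line.* A *run* is an interval with $c$ seats. It can hold requests of one direction that lie inside it, provided that requests in the same seat have disjoint interiors. Fix an integer $\beta\ge4$ and let $M=\beta^{2\beta}$. We claim that requests of one direction, with positive lengths summing to $V$, fit into runs of total length at most
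$$(1+11/\beta)V/c+(M+2)D.\tag{6}$$

We first show the crude bound $3V/c+D$. For $c=1$, each request is its own run. For $c\ge2$, open one run for each component of the union of the remaining requests. Then, $\lfloor c/2\rfloor$ times, remove an inclusion-minimal subfamily that covers the union of what remains. Such a subfamily fits into two seats. Repeat until no request is left. A point covered by $f$ requests lies in at most $\lceil f/\lfloor c/2\rfloor\rceil\le3f/c+1$ runs, which gives the crude bound.

For (6), choose $s\in\{0,\dots,\beta-1\}$ uniformly at random, and put $\delta_j=D\beta^{-j\beta-s}$ for $j\ge-1$. Take nested grids of mesh $\delta_j$ with a common uniformly random shift. A request is *regular of level $j$* if its length lies in $[\beta\delta_{j+1},\delta_j/\beta]$ and it is contained in a cell of grid $j$.

The length of a request is unsuitable for at most two values of $s$. If it is suitable, the request crosses a cell boundary with probability at most $1/\beta$. So we can fix the grids such that the irregular requests have total length at most $3V/\beta$. The crude bound packs them into runs of total length at most $9V/(\beta c)+D$.

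Extend each regular request of level $j$ outward to points of grid $j+1$. This increases its length by a factor of at most $1+2/\beta$. In a cell of grid $j$, there are now at most $M$ distinct intervals of level $j$. Put groups of $c$ identical intervals into runs of their own, which have no free seats. Fewer than $Mc$ requests of level $j$ remain in each cell.

Place these remaining requests level by level, starting with the coarsest. Just before level $j$ is placed, all runs opened in this process and all occupied parts of their seats are unions of cells of grid $j$. So over a given cell, each seat is either entirely free or entirely occupied. Give each remaining request of the cell its own free seat. If there are too few, open as few new runs as necessary, each equ al to the cell.

If no run is opened, the number of free seats does not increase at any point. If runs are opened, the previously free seats and the new seats together number less than $(M+1)c$. Hence there are never more than $(M+1)c$ free seats over any point. After clipping all runs to the interval in use, the regular requests need total length at most $(1+2/\beta)V/c+(M+1)D$. This proves (6).

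Apply (6) to both directions, and let $u_\pm(x)\ge f_\pm(x)/c$ count the runs over $x$. Treat each run as a single loaded move, and balance these moves by empty ones. Add an empty round trip through the interval, which also serves the requests of length zero. By Fact 1, we obtain a tour of length at most
$$2\int\max\{u_+,u_-\}+2D\le N(S)+2\sum_\pm\int\Bigl(u_\pm-\frac{f_\pm}c\Bigr)+2D\le\Bigl(1+\frac{22}\beta\Bigr)N(S)+(4M+10)D,$$
where we used $\int(f_++f_-)/c\le N(S)$. Choosing $\beta\ge22/\varepsilon$ completes the proof. ∎
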